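# THE GRADIENT INEQUALITY UNDER PARTIAL DIFFERENTIABILITY AND THE SIZE OF THE CONTINUUM

Claude

*Autonomous unpublished manuscript*

## I. Introduction

Let $K\subset R^n$ be open, let $X\subset K$ be convex, and let $f:K\to R$ be convex on $X$. First-order optimality conditions rest on the inequality

$$f(x)-f(y)\ \ge\ (x-y)^Tf'(y)\qquad\text{for all }x\in X, \tag{1}$$

where $y\in X$ and $f'(y)$ is the vector of partial derivatives $f_1(y),\dots,f_n(y)$.

Eisenberg [4, Theorem 1] asserts (1) at every $y\in X$ when $f$ is differentiable on $K$. By his second footnote, this means only that the partial derivatives exist throughout $K$. He goes on to remove that hypothesis, and with it the set $K$, for a special class of functions.

We ask how far the existence of partial derivatives supports (1), first when they exist on $K$, and then when they exist only on $X$. In the second case the answer depends on the cardinality $\mathfrak c$ of the continuum. For instance, on the triangle $\{x\in R^3\mid x>0,\ x_1+x_2+x_3=1\}$, *there is a function for which (1) fails at every point if, and only if, the continuum hypothesis holds.*

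Even under Eisenberg's hypothesis some restriction is needed. Let $X$ be the diagonal of $R^3$, let $f=0$ on $X$, and elsewhere put

$$f(x)=\frac{(x_1-x_2)^2(x_1-x_3)}{(x_1-x_2)^2+(x_1-x_3)^2}.$$

The partial derivatives exist everywhere. But $f'(y)=(\tfrac12,0,0)$ on $X$, so (1) holds at no point of $X$.

From now on $X$ is nonempty, convex and open relative to its affine hull, and $L$ is the subspace parallel to that hull. A function $f$, defined on an open set $K\supset X$, is **admissible** if it is convex on $X$ and has all first partial derivatives at each point of $X$. A point $y\in X$ is **good** if (1) holds there. When $f=0$ on $X$, the point $y$ is good exactly when $f'(y)\perp L$.

Call $L$ **paired** if it is spanned by vectors having at most two nonzero components. Such a subspace has a normal form. Among the indices $i$ with $e_i\notin L$, group together those whose unit vectors $e_i$ are proportional modulo $L$. The groups with at least two members are the **blocks**. Rescaling coordinates affects neither admissibility nor goodness, so we may assume that $L$ is spanned by some of the $e_i$ together with

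$$H=\operatorname{span}\{e_i-e_j\mid i,j\text{ lie in the same block}\}.$$

Summing over the blocks $B$, define

$$d=\sum_B(|B|-1)=\dim H,\qquad d'=\sum_B\lceil |B|/2\rceil\le d .$$

**THEOREM 1**

*Assumption:* $X\subset R^n$ is nonempty, convex and relatively open.

*Conclusion:*

(i) If $L$ is paired and $f$ is admissible and Borel measurable, the points that are not good form a null and meager subset of $X$. This applies whenever the partial derivatives of an admissible $f$ exist throughout $K$.

(ii) If $L$ is not paired, there is a Lipschitz function on $R^n$ that has partial derivatives everywhere, vanishes on $X$, and has no good point.

(iii) If $L$ is spanned by coordinate vectors, every point is good for every admissible function. Otherwise this fails, even for functions with partial derivatives everywhere.

Our main concern is the following statement, in which no measurability is assumed:

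> **(G)** Every admissible function has a good point in $X$.

By Theorem 1, it remains to consider paired $L$ with $d\ge1$.

**THEOREM 2**

*Assumption:* $X$ is as in Theorem 1, $L$ is paired, and $d\ge1$.

*Conclusion:*

(i) If $\mathfrak c\ge\aleph_d$, the good points of every admissible function are dense in $X$.

(ii) If $\mathfrak c<\aleph_{d'}$, there is an admissible function on $R^n$ that vanishes on $X$ and has no good point.

(iii) Under Martin's axiom, such a function exists whenever $\mathfrak c<\aleph_d$.

If every block has two or three members, then $d'=d$, and **(G) is equivalent to $\mathfrak c\ge\aleph_d$**. The triangle has $d=2$. Every $d\ge1$ occurs for the cube written with slack variables, $\{(x,z)>0\mid x_i+z_i=1,\ i=1,\dots,d\}$. Under Martin's axiom the equivalence holds for all block sizes. Moreover $d\ge2$ implies $d'\ge2$, so (G) is independent of ZFC whenever $L$ is paired and $d\ge2$.¹

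Martin's axiom cannot be omitted from (iii). A **Luzin set** is an uncountable set of reals that meets every meager set in a countable set.

**THEOREM 3**

*Assumption:* $X=\{x\in R^4\mid x>0,\ x_1+x_2+x_3+x_4=1\}$, and there is a Luzin set of cardinality $\aleph_2$.

*Conclusion:* (G) holds.

Here $d=3$. Thus, for the tetrahedron, both (G) and its negation are consistent with $\mathfrak c=\aleph_2$. The proofs of Theorem 2(iii) and Theorem 3 are in Appendices A and B.

Failure of the chain rule at one point is a textbook matter, and the examples in Theorem 1 are of that familiar kind. Stepanov's theorem [5, 3.1.4] gives approximate differentiability almost everywhere for a measurable function with partial derivatives, but says nothing on a null set such as a lower-dimensional $X$. Diagonals of functions with separate regularity in each variable are studied in [7], and chain rules for derivatives along subspaces in [2]. The closest earlier result in spirit is Morayne's [10]: the continuum hypothesis holds exactly when some map of $R$ onto $R^2$ has, at each point, a differentiable component. We know of no earlier form of Theorems 2 and 3, or of the criterion in Theorem 1.

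We shall need the following known lemma. It comes from Sierpiński's decomposition of the plane [12] and its extensions by Kuratowski [9] and Davies [3]. We include the short proof.

**Lemma 1:** (i) Let $|W_k|=\aleph_k$ for $k=1,\dots,d$. Suppose $Z_k\subset W_1\times\dots\times W_d$ is countable on every line parallel to the $k$-th axis. Then $Z_1,\dots,Z_d$ do not cover the product.

(ii) Fix finitely many pairwise nonparallel directions, and consider only lines in these directions. Let $P$ be a set of at most $\aleph_k$ points, with $k$ finite. One can assign to each $y\in P$ a set $\Gamma(y)$ of at most $k$ directions so that every line contains only countably many $y\in P$ for which its direction is not in $\Gamma(y)$.

*Proof:* (i) At most $\aleph_{d-1}$ values of $w_d$ occur in points of $Z_d$. Fix another value and use induction.

(ii) For $k=0$ take $\Gamma(y)$ empty. For $k\ge1$, call $P'\subset P$ *full* if it contains each $y\in P$ that lies on two different lines meeting $P'$. Two different lines share at most one point. Hence a subset of size at most $\aleph_{k-1}$ lies in a full set of size at most $\aleph_{k-1}$. Unions of chains of full sets are full.

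We may therefore write $P$ as an increasing union of full sets $P_\alpha$, $\alpha<\omega_k$, each of size at most $\aleph_{k-1}$, with $P_0$ empty and unions taken at limit ordinals. Apply the induction hypothesis to each $P_{\alpha+1}\setminus P_\alpha$. For $y$ in this set, at most one line through $y$ meets $P_\alpha$; add its direction to $\Gamma(y)$.

Given a line meeting $P$, take the first $\alpha$ such that it meets $P_{\alpha+1}$. Its direction belongs to $\Gamma(y)$ for all its points in $P\setminus P_{\alpha+1}$, and for all but countably many of its points in $P_{\alpha+1}$. Q.E.D.

¹ We work in ZFC. If ZFC is consistent, it remains so after adding any one of the following: the continuum hypothesis; $\mathfrak c\ge\aleph_d$; Martin's axiom with $\mathfrak c=\aleph_2$ [6]; or $\mathfrak c=\aleph_2$ with a Luzin set of that cardinality [1, Section 11.3].

## II. Discussion of a Single Line

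Partial derivatives at different points of $X$ are linked when coordinate lines through those points meet. If $y'=y+\tau(e_i-e_j)$, then

$$y+\tau e_i=y'+\tau e_j. \tag{2}$$

Say that the **chain rule holds** at $y\in X$ in a direction $v\in L$ if $\tau\mapsto f(y+\tau v)$ is differentiable at $0$ with derivative $v^Tf'(y)$.

**Lemma 2:** Let $f$ be admissible, let $v=e_i-e_j\in L$ with $i\ne j$, and let $\ell$ be a line parallel to $v$.

(i) The chain rule holds in direction $v$ at all but countably many points of $\ell\cap X$.

(ii) The restriction of $f_i$ to $\ell\cap X$ is continuous at every point outside a meager subset.

*Proof:* Write the points of $\ell\cap X$ as $y(s)=y_0+sv$, with $s$ in an open interval. Put

$$h(s)=f(y(s)),\qquad p(s)=f_i(y(s)),\qquad q(s)=f_j(y(s)).$$

For rational $a,b$ and positive rational $\eta,\delta$, let $E=E(a,b,\eta,\delta)$ be the set of $s$ such that, for all $|\tau|<\delta$, the following expressions are defined and satisfy

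$$|f(y(s)+\tau e_i)-h(s)-a\tau|\le\eta|\tau|,\qquad |f(y(s)+\tau e_j)-h(s)-b\tau|\le\eta|\tau|.$$

For each $\eta$, these countably many sets cover the interval. On $E$ we have $|p-a|\le\eta$ and $|q-b|\le\eta$. If $s,s+\tau\in E$ and $0<|\tau|<\delta$, then (2) gives

$$\left|\frac{h(s+\tau)-h(s)}{\tau}-(a-b)\right|\le2\eta .$$

Discard the isolated points of all the sets $E$, and the points where the convex function $h$ is not differentiable. Only countably many points are discarded. At every remaining point, $|h'(s)-p(s)+q(s)|\le4\eta$ for all $\eta$. This proves (i).

For (ii), fix $\eta$. By Baire's theorem, every open subinterval contains an open interval $J$ in which one of the sets $E$ is dense. For any $s\in J$, let $\tau\downarrow0$ through values with $s+\tau\in E$. From (2) we obtain

$$|p(s)-h'_+(s)-b|\le\eta ,$$

where $h'_+$ is the right derivative. So $p-h'_+$ has oscillation at most $2\eta$ at each point of a dense open set. Since $\eta$ is arbitrary and $h'_+$ is monotone, (ii) follows. Q.E.D.

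A point $y$ is good as soon as the chain rule holds there along a basis of $L$. Indeed, $X$ is relatively open, so $f|_X$ has a subgradient $w$ at $y$. Every two-sided directional derivative at $y$ equals $v^Tw$. Hence $w-f'(y)\perp L$, and (1) follows. For $e_i\in L$, the chain rule in direction $e_i$ holds by definition.

Suppose now that $L$ is paired. Choose a basis $v_1,\dots,v_d$ of $H$ consisting of vectors $e_i-e_j$, and let $Z_k$ be the set where the chain rule fails in direction $v_k$. We have shown:

$$\begin{gathered}\text{every point of }X\setminus(Z_1\cup\dots\cup Z_d)\text{ is good;}\\ Z_k\text{ is countable on each line parallel to }v_k.\end{gathered}\tag{3}$$

*Proof of Theorem 2(i):* Every nonempty relatively open subset of $X$ contains a set $\{y+\sum t_kv_k\mid 0<t_k<\delta\}$. Choose $W_k\subset(0,\delta)$ of cardinality $\aleph_k$, and apply Lemma 1(i) to (3). Q.E.D.

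*Proof of Theorem 1:* (i) If $f$ is Borel, so are its partial derivatives on $X$, being limits of sequences of difference quotients. The one-sided derivatives of $f|_X$ are also Borel, and hence so is each $Z_k$. By (3), Fubini's theorem and the Kuratowski–Ulam theorem [8, 8.41], each $Z_k$ is null and meager.

If the partial derivatives exist throughout $K$, then $f$ is continuous in each variable separately. Such a function is Borel, by a theorem of Lebesgue [11].

(ii) Translate so that $0\in X$. Let $L'\ne L$ be the span of the vectors of $L$ with at most two nonzero components. Choose $c$ orthogonal to $L'$ but not to $L$, and let $\pi$ be the orthogonal projection onto $L^\perp$.

If $\pi e_i=0$, then $c_i=0$. If $\pi e_i=\lambda\pi e_j$, then $e_i-\lambda e_j\in L'$, so $c_i=\lambda c_j$. Consequently there is an odd function $\varphi$ on $L^\perp$, homogeneous of degree one and smooth away from $0$, with $\varphi(\pi e_i)=c_i$ for all $i$.

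The function $f=\varphi\circ\pi$ is Lipschitz, smooth off $L$, and zero on $L$. For $y\in L$ we have $f(y+\tau e_i)=\tau c_i$. Thus $f'(y)=c$, and no point is good.

(iii) The first assertion is (3) with $d=0$. Otherwise, some $e_i$ lies neither in $L$ nor in $L^\perp$. Assume $0\in X$. Take an odd function $f$, homogeneous of degree one and smooth away from $0$, such that $f(e_i)=1$ and $f$ vanishes outside a narrow double cone about the $i$-th axis. Then $f=0$ on $L$ and $f'(0)=e_i$, so $0$ is not good. Q.E.D.

## III. A Function with No Good Point

Let $L$ be paired, and translate so that $0\in X$. The functions we construct depend only on the coordinates belonging to blocks, so we suppress all other coordinates. With $\sigma_B(z)=\sum_{i\in B}z_i$, we then have

$$H=\{z\mid\sigma_B(z)=0\text{ for every block }B\}.$$

An **edge** is a pair $\{i,j\}$ of distinct indices in one block. An **$ij$-line** is a line in $H$ parallel to $e_i-e_j$.

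Let $S$ be a nonempty proper subset of a block $B$. Call $G\subset H$ an **$S$-set** if:

- it meets every $ij$-line with $i,j\in S$ in a closed set;
- it meets every $ij$-line with $i\in S$ and $j\in B\setminus S$ in at most one point.

**Lemma 3:** Suppose $H=G_1\cup G_2\cup\cdots$, where $G_m$ is an $S_m$-set. Then some function $f$ vanishes on $H$, has all first partial derivatives at every $y\in H$, and satisfies $f'(y)\not\perp H$ at every such $y$.

*Proof:* For one $S$-set $G$, with $S\subset B$, define

$$g(z)=\begin{cases}\sigma_B(z)&\text{if }z-\sigma_B(z)e_i\in G\text{ for some }i\in S,\\ 0&\text{otherwise.}\end{cases}$$

Then $g=0$ on $H$. Let $y\in H$. If $j\notin B$, then $g(y+\tau e_j)=0$. If $j\in B$, then $g(y+\tau e_j)$ equals $\tau$ when one of the points

$$y+\tau(e_j-e_i),\qquad i\in S, \tag{4}$$

lies in $G$, and equals $0$ otherwise. There are three cases.

- If $j\in S$ and $y\in G$, the point (4) with $i=j$ lies in $G$.
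- If $j\in S$ and $y\notin G$, closedness keeps all the points (4) outside $G$ for small $\tau$.
- If $j\notin S$, each of the lines in (4) contains at most one point of $G$. So all the points (4) lie outside $G$ for small $\tau\ne0$.

Thus $g'(y)=\sum_{i\in S}e_i$ for $y\in G$, and $g'(y)=0$ for $y\in H\setminus G$. In all cases $|g(y+\tau e_j)|\le|\tau|$.

Let $g^{(m)}$ correspond to $G_m$, and put $f=\sum_m3^{-m}g^{(m)}$. The last bound permits termwise partial differentiation at points of $H$. Given $y\in H$, take the least $m$ with $y\in G_m$. Choose $i\in S_m$, and choose $j\notin S_m$ in the same block. Then

$$f_i(y)-f_j(y)\ \ge\ 3^{-m}-\sum_{k>m}3^{-k}\ >\ 0 .$$

Since $e_i-e_j\in H$, the lemma follows. Q.E.D.

Such an $f$ is admissible and has no good point, so it remains to find the covering. We use the following observation.

**Lemma 4:** A set that is countable on every line in finitely many given directions is a countable union of sets meeting each such line at most once.

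*Proof:* Number the points of the set on each line. Each point receives one integer for each direction. Classify the points by this tuple of integers. Q.E.D.

*Proof of Theorem 2(ii):* We have $|H|\le\aleph_{d'-1}$. Apply Lemma 1(ii) to $H$ and the edge directions. Each $y\in H$ receives a set $\Gamma(y)$ of at most $d'-1$ edges.

Covering all indices of a block $B$ requires at least $\lceil|B|/2\rceil$ edges. Hence some index $i(y)$ belongs to no edge of $\Gamma(y)$. For each $i$, the set $\{y\mid i(y)=i\}$ is then countable on every $ij$-line. By Lemma 4 it is a countable union of $\{i\}$-sets, and Lemma 3 applies. Q.E.D.

## IV. Concluding Remarks

A. The functions without good points constructed here vanish on $X$. Every point of $X$ is therefore a minimizer, yet none satisfies the optimality criterion of [4, Theorem 2]. The step of [4] that needs more than partial derivatives is the chain rule at the end of the proof of its Theorem 1. Its Theorems 1 and 2 are correct under total differentiability, and its results on $ax+(x^TCx)^{1/2}$ are unaffected.

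B. For a nonempty set $X=\{x>0\mid Ax=b\}$, the subspace $L$ is paired exactly when the nonzero columns of $A$ are linearly independent after proportional columns are identified. Products of standard simplices pass this test, while transportation polytopes with at least two rows and two columns do not.

C. The functions of Lemma 3 are bounded by a constant times the distance from $H$, so they are continuous at every point of $X$. By Theorem 1(i), they cannot be Borel.

D. We have not characterized (G) in ZFC when $\aleph_{d'}\le\mathfrak c<\aleph_d$. This range is nonempty only if some block has at least four members. Theorems 2(iii) and 3 show that, already for the tetrahedron, the value of $\mathfrak c$ does not decide the matter.

## APPENDIX A
### Proof of Theorem 2(iii)

Martin's axiom states that, in a partial order with the countable chain condition, any family of fewer than $\mathfrak c$ dense sets is met by a filter. We use it once, in an argument of a standard type.

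**Lemma 5:** Assume Martin's axiom. Let $T\subset H$ have fewer than $\mathfrak c$ points and be countable on every line in finitely many given directions. Then $T$ is covered by countably many compact subsets of $H$, each meeting every such line at most once.

*Proof:* By Lemma 4 we may assume that $T$ meets each such line at most once. Identify $H$ with $R^d$.

A *pair* $(F,\mathcal U)$ consists of a finite set $F\subset T$ and a finite family $\mathcal U$ of closed rational balls. We require that the interiors of the balls cover $F$, and that no line in a given direction meets two of the balls. The pair $(F',\mathcal U')$ extends $(F,\mathcal U)$ if $F'\supset F$ and $\bigcup\mathcal U'\subset\bigcup\mathcal U$.

A *condition* is a finite sequence of pairs. It is extended by extending its entries and appending new ones. Two conditions with the same sequence of families $\mathcal U$ have a common extension, obtained by uniting their finite sets. There are only countably many such sequences, so the countable chain condition holds.

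The following sets of conditions are dense.

- For $y\in T$: those in which $y$ belongs to some $F$. Append a pair consisting of $\{y\}$ and one ball.
- For positive integers $m,k$: those having an $m$-th entry whose balls all have radius less than $1/k$. Append empty pairs if necessary, and replace the balls of that entry by small ones about the points of $F$. This is possible because no two points of $T$ lie on one of the lines.

Take a filter meeting all these sets. Let $Q_m$ be the intersection of the sets $\bigcup\mathcal U$ occurring in $m$-th entries of its conditions. This set is compact. Any two conditions in the filter have a common extension, so $Q_m$ contains every $F$ occurring in an $m$-th entry. Thus the $Q_m$ cover $T$.

Two points of $Q_m$ on one of the lines lie in a common ball of arbitrarily small radius, so they coincide. Q.E.D.

Now let $\mathfrak c=\aleph_k$, where $1\le k\le d-1$. Well-order the reals in type $\omega_k$, and let $A_\alpha$ be the additive group generated by the first $\alpha$ of them. The **level** of a real number is the least $\alpha$ such that $A_\alpha$ contains it. The level of a finite tuple is the largest level of its entries.

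Let $P_\alpha$ be the set of points of $H$ of level $\alpha$. It has at most $\aleph_{k-1}$ elements. The coordinates in each block sum to zero, so every $y\in P_\alpha$ has two coordinates of level $\alpha$ in one block. Choose such a pair of indices and call it the *leading edge* of $y$.

Apply Lemma 1(ii) to $P_\alpha$. This gives at most $k-1$ edges $\Gamma(y)$ for each $y\in P_\alpha$. Together with the leading edge, they form a graph with at most $d-1$ edges. Connecting every block requires $d$ edges, so some block $B$ has at least two components. Choose a component $S(y)\subset B$ that does not contain the leading edge.

Put $T_{\alpha,S}=\{y\in P_\alpha\mid S(y)=S\}$. For $y$ in this set, no edge from $S$ to $B\setminus S$ belongs to $\Gamma(y)$. Therefore $T_{\alpha,S}$ is countable on every line in the direction of such an edge. Lemma 5 covers it by compact sets $Q_{\alpha,S,m}$, $m=1,2,\dots$, each meeting every such line at most once.

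We must combine these sets over $\alpha$. Let $W_{\alpha,S}$ consist of the points of $H$ whose coordinates outside $S$ have level at most $\alpha$, with at least two of them of level exactly $\alpha$. The leading edge shows that $T_{\alpha,S}\subset W_{\alpha,S}$. Hence the countably many sets

$$G_{S,m}=\bigcup_\alpha\,(Q_{\alpha,S,m}\cap W_{\alpha,S})$$

cover $H$.

Consider an $ij$-line with $i\in S$. The tuple of coordinates outside $S\cup\{j\}$ is constant on it, and this tuple has level $\alpha$ at every point of $W_{\alpha,S}$. So the line meets $W_{\alpha,S}$ for at most one $\alpha$.

If $j\notin S$, the line therefore meets $G_{S,m}$ at most once. If $j\in S$, the line lies entirely in any $W_{\alpha,S}$ that it meets, so its intersection with $G_{S,m}$ is compact. Thus $G_{S,m}$ is an $S$-set, and Lemma 3 completes the proof. Q.E.D.

## APPENDIX B
### Proof of Theorem 3

Let $f$ be admissible. Parametrize a part of $X$ by

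$$y(s,t,r)=y_0+s(e_1-e_2)+t(e_3-e_4)+r(e_1-e_3),\qquad s,t,r\in I,$$

where $I$ is a small open interval. Let $h=f\circ y$, and let $h_r^+$ be its right derivative with respect to $r$. Put

$$u=f_1\circ y,\qquad w=f_3\circ y+h_r^+ .$$

Since $h$ is convex, $h_r^+$ is upper semicontinuous. Its restriction to any line is therefore continuous outside a meager set. By Lemma 2, each line in $I^3$ parallel to an axis has a meager *exceptional set*, outside which the following hold:

- on an $s$-line, $u$ is continuous along the line, and the chain rule holds in direction $e_1-e_2$;
- on a $t$-line, $w$ is continuous along the line, and the chain rule holds in direction $e_3-e_4$;
- on an $r$-line, $w$ is continuous along the line, and $u=w$.

Let $N$ be the set where $h$ is not differentiable with respect to $r$. It is Borel and countable on $r$-lines, hence meager. It suffices to find a point outside $N$ at which $u=w$ and which is not exceptional on its $s$-line or its $t$-line. The chain rule then holds there along a basis of $L$.

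With $s',t'$ restricted to rational values, define

$$\varphi_r(s,t)=\limsup_{s'\to s}\,\limsup_{t'\to t}\,w(s',t',r),\qquad \psi_r(s,t)=\limsup_{t'\to t}\,\limsup_{s'\to s}\,u(s',t',r).$$

For fixed $r$, these are Borel functions on $I^2$ with values in $[-\infty,\infty]$, since each is formed from a countable array. Choose a meager $F_\sigma$ set $M_r\subset I^2$ such that both restrict to continuous functions on its complement [8, 8.38]. Whenever the section $N_r=\{(s,t)\mid(s,t,r)\in N\}$ is meager, include it in $M_r$.

Take the union of the rational translates of the given Luzin set, and intersect it with $I$. The result is a Luzin set $\Lambda$ having $\aleph_2$ points in every subinterval of $I$.

For $F\subset\Lambda$ with at most two elements, let $C(F)$ consist of the points of $\Lambda$ in the following sets:

- the exceptional sets of the axis-parallel lines whose two fixed coordinates are rational or belong to $F$;
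- for $r\in F$, the set of $p$ at which the horizontal or the vertical section of $M_r$ is not meager;
- for $r,p\in F$, those sections of $M_r$ at $p$ that are meager.

These are countably many meager sets, the second kind by the Kuratowski–Ulam theorem. Thus $C(F)$ is countable, and it increases with $F$. We omit braces in its argument. For $s,t,r\in\Lambda$ we claim:

$$s\notin C(t,r),\ \ t\notin C(r),\ \ r\notin C(t)\quad\Longrightarrow\quad u(s,t,r)=\varphi_r(s,t),\ \ (s,t)\notin M_r; \tag{5}$$

$$t\notin C(s,r),\ \ s\notin C(r),\ \ r\notin C(s)\quad\Longrightarrow\quad w(s,t,r)=\psi_r(s,t),\ \ (s,t)\notin M_r. \tag{6}$$

Indeed, the hypotheses of (5) give

$$u(s,t,r)=\lim_{s'\to s}u(s',t,r)=\lim_{s'\to s}w(s',t,r)=\lim_{s'\to s}\lim_{t'\to t}w(s',t',r).$$

The three equalities use $s\notin C(t,r)$, $r\notin C(t)$ and $t\notin C(r)$, respectively. The assertion about $M_r$ follows from the last two clauses defining $C$. The proof of (6) is symmetric.

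We show next that, **for all but countably many $r\in\Lambda$, we have $\varphi_r=\psi_r$ outside $M_r$.**

Suppose not. By continuity off $M_r$, there are a set $R_0\subset\Lambda$ of size $\aleph_1$, rational open intervals $U,V\subset I$ and a rational $a$ such that

$$\varphi_r<a<\psi_r\quad\text{on }(U\times V)\setminus M_r,\qquad\text{for all }r\in R_0,$$

or such that the reversed inequalities hold. The two cases are treated alike, and we take the first.

After deleting countably many points, we may assume that every open interval meeting $R_0$ meets it uncountably. Then $R_0$ has $\aleph_1$ pairwise disjoint countable dense subsets. Each $C(s)$ misses one of them. Hence one such subset $R_1$ is missed by $C(s)$ for $\aleph_2$ values of $s\in\Lambda\cap U$. Make the following choices in order.

1. Choose $T\subset\Lambda\cap V$ of size $\aleph_1$, disjoint from $C(r)$ for every $r\in R_0$.
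2. Among the $\aleph_2$ values just described, choose $s$ outside $C(t,r)$ for all $t\in T$ and $r\in R_0$.
3. Choose $t\in T$ outside $C(s,r)$ for all $r\in R_1$.
4. Choose $r^*\in R_0$ outside $C(s,t)$.

The first two choices exclude at most $\aleph_1$ points from a set of size $\aleph_2$. The last two exclude countably many points from a set of size $\aleph_1$. So all four are possible.

By (6), $w(s,t,r)>a$ for every $r\in R_1$. By (5), $u(s,t,r^*)<a$. But $r^*$ is not exceptional on its $r$-line. So $w(s,t,\cdot)$ is continuous at $r^*$, and its value there is $u(s,t,r^*)$. This contradicts the density of $R_1$ in $R_0$, and proves the assertion.

Finally, $N_r$ is meager for all but countably many $r\in\Lambda$. We can therefore take $\aleph_1$ values of $r\in\Lambda$ for which $N_r\subset M_r$ and $\varphi_r=\psi_r$ off $M_r$. Each $C(p)$ misses one of these values. So one of them, say $r$, lies outside $C(p)$ for $\aleph_2$ points $p\in\Lambda$.

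Let $T$ consist of $\aleph_1$ of these points. Choose another of them, $s$, outside $C(t,r)$ for all $t\in T$. Then choose $t\in T$ outside $C(s,r)$. Both (5) and (6) apply, and give

$$u(s,t,r)=\varphi_r(s,t)=\psi_r(s,t)=w(s,t,r),\qquad (s,t,r)\notin N .$$

This point is not exceptional on its $s$-line or its $t$-line. Hence $y(s,t,r)$ is good. Q.E.D.
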